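# Bootstrap Likelihood-Ratio Tests from Complex Survey Data: The Optimal Rate for the Type I Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-ratio tests for survey data can be calibrated with bootstrap weights, and Kim, Rao and Wang showed that the type I error rate then converges to the nominal level. Higher-order refinement is difficult in stratified designs, because a stratum with few sampled clusters reveals little about its higher cumulants. In this paper, we determine the best attainable accuracy for smooth models with nuisance parameters. Suppose that $n$ clusters are drawn, at least $m\ge3$ from each stratum. We construct a randomized $p$-value that is asymptotically equivalent to the bootstrap $p$-value and whose null distribution is uniform up to an error $O(n^{-m}\log n)$. No non-lattice condition is needed. We also prove that no test with the same local power attains a larger exponent over this class of models. For $m=2$, the optimal exponent is one. Under Poisson sampling and probability proportional to size sampling with replacement, any prescribed power of $1/n$ is attained.

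*Keywords:* Higher-order accuracy; Nuisance parameter; Replicate weights; Stratified sampling; Wilks' theorem.

## 1. INTRODUCTION

A test is useful only if its actual type I error rate is close to the nominal one. With survey data, the chi-squared calibration of the likelihood-ratio statistic fails this requirement even in the limit, since the limiting distribution is a weighted sum of chi-squared variables (Rao and Scott 1984; Lumley and Scott 2014). Beaumont and Bocci (2009) calibrated Wald tests with bootstrap weights. Kim, Rao and Wang (2024) proved a bootstrap Wilks theorem for likelihood-ratio and quasi-score tests under Poisson sampling, probability proportional to size sampling, and stratified multi-stage sampling. Their theorem shows that the error in the level tends to zero, but gives no rate.

Rates are known in more restricted problems. Rao and Wu (1988) and Chen and Sitter (1993) studied second-order properties of the bootstrap under stratification. Wang, Peng and Kim (2022) proved second-order accuracy for a studentized finite population mean under several complex designs. For independent and identically distributed data, iterating the bootstrap gives higher orders when Edgeworth expansions are valid (Beran 1988; Hall and Martin 1988). For bounded observations with a common mean, there are now procedures that are valid in finite samples and efficient in the limit; see Martinez-Taboada and Ramdas (2026), Ming et al. (2026), and the preprint *Leave-One-Out Testing by Betting* (arXiv:2612.40567). These results do not identify the attainable accuracy when there are nuisance parameters and many small strata, each with its own unknown distribution.

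In this paper, we show that with $m\ge3$ draws per stratum the attainable error is $n^{-m+o(1)}$. The upper bound comes from a corrected $p$-value, computed from replicate weights, which asymptotically agrees with that of Kim, Rao and Wang (2024) under the null hypothesis and under every alternative. For five clusters per stratum, as in their simulation design, the error is $O(n^{-5}\log n)$. The lower bound applies to every test with the same local power, whether or not it uses resampling. To our knowledge, both bounds are new.

Several ingredients are classical. Wijsman (1958) constructed similar tests from unbiased estimators of zero, and the product form that we use for such an estimator appears in Hoeffding (1977). We combine it with Stein's equation (Stein 1972; Götze 1991) and the generalized jackknife (Schucany, Gray and Owen 1971). These tools alone give the exponent $m-2$. The last two orders require moments that cannot be estimated within a stratum, and we recover them from the other strata through the null hypothesis. The lower bound averages over perturbed priors, in the spirit of the moment-matching method of Lepski, Nemirovski and Spokoiny (1999).

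Section 2 describes the setup, and Section 3 constructs the corrected $p$-value. Its accuracy is stated in Section 4, together with examples. Section 5 gives the lower bound, and Section 6 concludes. Regularity conditions and proofs are in the Supplementary Material.

## 2. BASIC SETUP

Suppose that the sample consists of independent draws, of which $m_h$ come from stratum $h=1,\dots,H$. Draws from the same stratum are identically distributed. A draw is a sampled cluster together with everything observed in it. With $n=\sum_hm_h$, write the survey-weighted log-likelihood or quasi-likelihood as
$$
l_w(\theta)=\frac1n\sum_{h=1}^H\sum_{i=1}^{m_h}\ell_{hi}(\theta).
$$
Here $\ell_{hi}(\theta)$ is $n/N$ times the weighted sum of $l(\theta;y)$ over the units of the draw, and $N$ is the population size. The dimension of $\theta$ is fixed, and $\theta_0$ maximizes $E\{l_w(\theta)\}$. The stratum distributions are unknown and may change with $n$. In particular, the expected score need not vanish within a stratum.

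Write $\theta=(\theta_1^T,\theta_2^T)^T$ with $\theta_2\in\mathbb R^q$, and consider $H_0:\theta_{02}=\theta_2^{(0)}$. Let $\hat\theta$ maximize $l_w$, and put
$$
W=2n\Big\{l_w(\hat\theta)-\sup_{\theta_1}l_w(\theta_1,\theta_2^{(0)})\Big\},\qquad
T=\sqrt n(\hat\theta_2-\theta_2^{(0)}),\qquad
\tau=\sqrt n(\theta_{02}-\theta_2^{(0)}).
$$
Let $\mathcal I=-E\nabla^2l_w(\theta_0)$. Denote the last $q$ rows of $\mathcal I^{-1}$ by $\mathcal J$, and its lower right $q\times q$ block by $\Omega$. Define
$$
x_{hi}=m_h\mathcal J\nabla\ell_{hi}(\theta_0),\qquad u_h=E(x_{h1}),\qquad
\Sigma=\frac1n\sum_h\frac{\operatorname{var}(x_{h1})}{m_h}.
$$

For bounded $\tau$, the usual quadratic expansion gives $W=T^T\Omega^{-1}T+o_p(1)$, and $T$ is asymptotically $N(\tau,\Sigma)$. The limiting $p$-value is therefore
$$
\hat p=\operatorname{pr}(Z^T\Omega^{-1}Z>W\mid W),\qquad Z\sim N(0,\Sigma)\text{ independent of }W.
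$$
Whenever the bootstrap Wilks theorem of Kim, Rao and Wang (2024) applies, their bootstrap $p$-value equals $\hat p+o_p(1)$.

Fix $m\ge2$ and assume $m_h\ge m$ for all $h$. Splitting a stratum into groups of draws changes neither $l_w$ nor $\Sigma$, so we may assume $m\le m_h<2m$. Put
$$
r=m-2,\qquad b_h=m_h-r,\qquad
\Gamma=\frac1n\sum_h\frac{r\operatorname{var}(x_{h1})}{b_hm_h},\qquad
\Lambda=(\Sigma,\Gamma,\Omega).
$$

## 3. BOOTSTRAP CALIBRATION

We divide $(0,1]$ into $k\ge3$ equal intervals and select one of them at random, with probabilities that depend on the data. We first define smooth target probabilities, treating $\Lambda$ as a free triple of symmetric matrices. For positive definite $\Sigma$ and $\Omega$, let
$$
\mathsf p(x,\Lambda)=\operatorname{pr}(Z^T\Omega^{-1}Z>x^T\Omega^{-1}x).
$$
Fix a symmetric random vector $\zeta$ with $E\|\zeta\|\le1$ and a compactly supported characteristic function. Rescaled independent coordinates with density proportional to $(\sin x/x)^4$ will do. Define
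$$
\psi_j(x,\Lambda)=\operatorname{pr}\Big\{\frac{j-1}k<\mathsf p(x+k^{-3}\zeta,\Lambda)\le\frac jk\Big\},\qquad j=1,\dots,k.
$$

Let $\chi(\Lambda)\in[0,1]$ be smooth, with compact support in the set where $\|\Gamma\|<k$ and the eigenvalues of $\Sigma$ and $\Omega$ lie in $(1/k,k)$. We require $\chi=1$ when $\|\Gamma\|\le k/2$ and those eigenvalues lie in $[2/k,k/2]$. Put
$$
f_j(x,\Lambda)=(1-k^{-1})\chi(\Lambda)\{\psi_j(x,\Lambda)-E\psi_j(Z,\Lambda)\}.
$$

**Lemma 1.** *The functions $f_j$ are even in $x$ and satisfy $k^{-1}+f_j\ge1/(2k^2)$. There are $\mathbb R^q$-valued functions $g_j(x,\Lambda)$, odd in $x$ and with $\sum_jg_j=0$, such that*
$$
E\{(x+V)^Tg_j(x+V',\Lambda)\}=f_j(x,\Lambda)\tag{1}
$$
*whenever $(V,V')$ is centered Gaussian with $\operatorname{cov}(V,V')=-\Sigma$ and $\operatorname{var}(V')=\Gamma$. The functions $f_j,g_j$ and all their derivatives are bounded.*

The $g_j$ are given in (S.1). Let $M_k\ge1$ bound the derivatives of orders $0$ to $k$ of all $f_j$ and $g_j$. We take the largest $k$ with $k^4M_k\le\log n$, or $k=3$ if there is none. Then $k\to\infty$, and the choice does not depend on the population.

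A subset of the draws that meets every stratum defines replicate weights. Retained draws have their weights multiplied by $m_h$ divided by the number retained in the stratum, and the other draws get weight zero. Maximizing the reweighted likelihood gives a replicate of $T$. For $m\ge3$, the method is as follows.

**Step 1.** Permute the draws at random, independently within strata. Let $E_*$ denote the average over these permutations.

**Step 2.** Let $T_{[j]}$ be the replicate based on the first $j$ draws of each stratum. Compute
$$
\tilde T=\sum_{j=1}^rc_jT_{[j]},\qquad c_j=\frac{(-1)^{r-j}j^r}{j!\,(r-j)!}.
$$

**Step 3.** For $l=1,\dots,(m+1)!$, compute the replicate of $T$ that retains only draw $r+1+(l\bmod b_h)$ of each stratum $h$. Let $U$ be the average of these replicates. From the replicate that retains the last $b_h$ draws, compute plug-in estimates of $\theta_0,\mathcal J,\Omega$ and $x_{hi}$. Estimate $\operatorname{var}(x_{h1})$ by the sample covariance over those draws, and call the resulting triple $\hat\Lambda$.

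**Step 4.** With the correction terms $K_j$ of Lemma 2 below, compute
$$
\varphi_j=k^{-1}+E_*\{\tilde T^Tg_j(U,\hat\Lambda)-K_j\},\qquad j=1,\dots,k.\tag{2}
$$
These numbers sum to one.

**Step 5.** If some $\varphi_j<0$ or $\|T\|>n^{1/8}$, set $\tilde p=0$. Otherwise select $j$ with probability $\varphi_j$, and draw $\tilde p$ uniformly from $((j-1)/k,j/k]$.

For $m=2$, we omit Step 2 and replace (2) by $\varphi_j=k^{-1}+f_j(T,\hat\Lambda)$.

Given the sample, $\tilde T$ and $U$ fluctuate around $T$ with covariance close to $-\Sigma$. By (1), $\varphi_j$ is then close to $\psi_j(T,\Lambda)$. Unconditionally, $\tilde T$ is independent of $(U,\hat\Lambda)$, so the mean of the product in (2) is a product of two small means. The next lemma removes this product to the required order.

**Lemma 2.** *Let $m\ge3$. For $j\ge2$, the statistics $K_j$ defined by (S.9) satisfy, under $H_0$ and the conditions of Section S1,*
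$$
E(K_j)=E(\tilde T)^TE\{g_j(U,\hat\Lambda)\}+O(M_kn^{-m}).
$$

We set $K_1=-\sum_{j\ge2}K_j$.

## 4. LIKELIHOOD-RATIO TEST

The corrected test rejects $H_0$ when $\tilde p\le\alpha$. Define $e_2=1$, and $e_m=m$ for $m\ge3$.

**Theorem 1.** *Suppose that $m_h\ge m$ for all $h$. The following statements hold uniformly over all designs and populations satisfying the conditions of Section S1 with given constants.*

*(a) There is a constant $C$ such that*
$$
\sup_{0<\alpha<1}|\operatorname{pr}(\tilde p\le\alpha)-\alpha|\le C(n^{-e_m}+\|\tau\|)\log n.\tag{3}
$$
*In particular, under $H_0$ the error is $O(n^{-m}\log n)$ when $m\ge3$.*

*(b) $\tilde p-\hat p\to0$ in probability, uniformly in $\tau$.*

The proof is in Section S5. By part (b), the correction costs no power asymptotically.

The uncorrected bootstrap does not satisfy (3). For a binary response under simple random sampling with replacement, its $p$-value is a function of a binomial count. It has an atom of order at least $n^{-1/2}$, so the left side of (3) is at least of that order.

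**Example 1** (Stratified multi-stage sampling). Suppose that clusters are selected with replacement, with arbitrary probabilities, and are subsampled independently at each selection. Given the finite population, the draws satisfy the assumptions of Section 2, and $\theta_0$ is the census parameter. If the hypothesis concerns a super-population parameter, Theorem 1 applies conditionally. Then $\tau$ measures the difference between the two parameters, and it is $o_p(1)$ when the model variance is negligible. If instead the clusters of each stratum are independent and identically distributed and are selected by simple random sampling without replacement, the theorem applies directly to the super-population parameter, at any sampling fraction.

**Example 2** (Probability proportional to size sampling with replacement). There is one stratum with $n$ draws, so $m$ can be chosen freely. For hypotheses on the census parameter, the error is $O(n^{-a})$ for any prescribed $a$.

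**Example 3** (Poisson sampling). Let the pairs $(\pi_i,y_i)$ be independent and identically distributed, with $\pi_i\asymp n/N$ and $n=o(N)$. Divide the population labels into $n$ blocks of size $\lfloor N/n\rfloor$, discarding the negligible remainder. The blocks are independent and identically distributed draws. By Rosenthal's inequality, the moment condition for blocks follows from that for units. Thus any prescribed power of $1/n$ is attained for the super-population parameter, and the design may be informative.

## 5. OPTIMALITY OF THE RATE

Call a sequence of possibly randomized tests *efficient* on a family of populations if its rejection probability equals $\operatorname{pr}(\hat p\le\alpha)+o(1)$, uniformly over members with $\|\tau\|\le1$. Let $\varepsilon_n$ be the supremum of $|\operatorname{pr}(\text{reject})-\alpha|$ over members satisfying $H_0$. The test of Theorem 1 is efficient.

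**Theorem 2.** *Fix $m\ge2$ and $0<\alpha\le0.3$. There are a concave quasi-likelihood and families of populations, with $m_h=m$ and finitely many response values, that satisfy the conditions of Section S1 and have the following property. Every efficient sequence of tests satisfies*
$$
\liminf_{n\to\infty}n\varepsilon_n>0\quad\text{if }m=2,\qquad\qquad
n^{m+\delta}\varepsilon_n\to\infty\ \text{ for every }\delta>0\quad\text{if }m\ge3.
$$

The proof is in Section S6. Together, Theorems 1 and 2 show that $e_m$ is the optimal exponent for every $m\ge2$.

## 6. CONCLUDING REMARKS

The number of draws per stratum determines how accurately a survey-weighted likelihood-ratio test can be calibrated without loss of power. Since lattice data are allowed, the upper bound covers logistic regression and log-linear hypotheses such as independence in a two-way table.

Our smoothness and moment conditions are stronger than those needed for first-order validity. The method is randomized, $E_*$ is an exact average over replicates, and $k$ grows very slowly. We make no claim about performance at moderate sample sizes. The lower bound is a worst-case statement, and it does not exclude faster rates in particular models.

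## SUPPLEMENTARY MATERIAL

## S1. REGULARITY CONDITIONS

There are positive constants $c$ and $C_{d,a}$, independent of $n$ and $h$, for which the following hold.

**C1.** Each $\ell_{hi}$ is concave and infinitely differentiable on an open convex parameter space. This space contains the closed ball $\mathcal B$ of radius $c$ about $\theta_0$, and $E\sup_{\mathcal B}\|\nabla^d\ell_{hi}\|^a\le C_{d,a}$ for all $d,a\ge1$.

**C2.** $E\nabla l_w(\theta_0)=0$, and the eigenvalues of $\mathcal I$ and $\Sigma$ are at least $c$.

All bounds below are uniform in $h$ and over populations satisfying C1–C2. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$. We write $X=O_L(a_n)$ if $(E\|X\|^s)^{1/s}=O(a_n)$ for every $s\ge1$. Estimates and replicates are set to zero when undefined. The coordinates of $T$, its replicates, $\hat\Lambda$ and the estimates $\hat w_h$ below are clipped to $[-n,n]$. Negligible events therefore do not affect any of our expansions.

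We need to count the draws required to estimate a quantity. Let $Y_{hi}$ collect the derivatives of $\ell_{hi}$ at $\theta_0$, from order one up to a sufficiently large fixed order. In the following definitions, coefficients may depend on $h$ only through $m_h$.

- A *kernel of degree $d$* is a polynomial in the derivatives of $\ell_{h1},\dots,\ell_{hm_h}$ at $\theta$, each monomial of which involves at most $d$ draws.
- A *moment of degree $d$* is a linear combination of products of at most $d$ raw moments of $Y_{h1}$.
- $\mathcal A_e$ denotes a known smooth function of finitely many averages $n^{-1}\sum_hM_h$, where the $M_h$ are moments of degree $e$. Its derivatives are bounded near the true values of these averages.
- $[d;e]$ denotes a finite sum of terms $\mathcal A_eM_h$, with $M_h$ of degree $d$. Likewise, $u_h[d;e]$ denotes a sum of such terms multiplied by coordinates of $u_h$.

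These symbols apply entrywise to arrays and may change from line to line. A cumulant of order $d$ is a moment of degree $d$. The covariance of kernels of degrees $d$ and $d'$ is a moment of degree $d+d'$. Differentiation in $\theta$ preserves degrees. If $d\le m_h$, a moment of degree $d$ is the expectation of a kernel in the first $d$ draws, obtained by using one draw for each factor.

A subscript $-h$ means that stratum $h$ is deleted: its $\ell_{hi}$ are set to zero, and $n$ is unchanged. Let $\hat\theta_{-h}$ and $T_{-h}$ be computed from the first draw of each remaining stratum. For $w_h=[d;e]$ with $d\le m_h$ and $1\le e\le m$, define the estimate $\hat w_h$ in three steps:

1. Replace each moment of stratum $h$ by its kernel in the first $d$ draws of that stratum.
2. Replace each average by the corresponding kernel average, using the first $e$ draws of the other strata.
3. Evaluate all kernels at $\hat\theta_{-h}$.

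## S2. PROOF OF LEMMA 1

The variable $\mathsf p(Z,\Lambda)$ is uniform. On the support of $\chi$, the total variation distance between $Z$ and $Z+k^{-3}\zeta$ is at most $k^{-3}E\|\Sigma^{-1/2}\zeta\|/2\le1/(2k^2)$. Hence $|E\psi_j(Z,\Lambda)-k^{-1}|\le1/(2k^2)$, which gives the lower bound on $k^{-1}+f_j$. Evenness follows from the symmetry of $\zeta$.

For $j\ge2$, the function $\psi_j$ is the convolution of the density of $k^{-3}\zeta$ with the indicator of a bounded ellipsoid or ellipsoidal shell. Thus
$$
(1-k^{-1})\chi(\Lambda)\psi_j(x,\Lambda)=\int a_j(\omega,\Lambda)\cos(\omega^Tx)\,d\omega,
$$
where $a_j$ is bounded and compactly supported. It is smooth in $\Lambda$, because the quantiles of $Z^T\Omega^{-1}Z$ are smooth in $\Lambda$ by the implicit function theorem. Define
$$
g_j(x,\Lambda)=-\int a_j(\omega,\Lambda)\int_0^1\omega\sin(s\omega^Tx)\,
e^{\{s^2\omega^T\Gamma\omega-(1-s^2)\omega^T\Sigma\omega\}/2}\,ds\,d\omega,\tag{S.1}
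$$
and $g_1=-\sum_{j\ge2}g_j$. These functions are odd and have bounded derivatives. Gaussian integration by parts gives
$$
E\{i\omega^T(x+V)e^{is\omega^T(x+V')}\}=(i\omega^Tx+s\omega^T\Sigma\omega)\,e^{is\omega^Tx-s^2\omega^T\Gamma\omega/2}.
$$
After multiplication by the exponential in (S.1), the right side is the derivative in $s$ of $\exp\{is\omega^Tx-(1-s^2)\omega^T\Sigma\omega/2\}$. Its integral over $[0,1]$ is $e^{i\omega^Tx}-Ee^{i\omega^TZ}$. Taking real parts and integrating against $a_j$ proves (1) for $j\ge2$. The case $j=1$ follows from $\sum_jf_j=0$. ∎

## S3. STOCHASTIC EXPANSIONS

Call a statistic *regular* if it is a smooth function of finitely many replicate maximizers and of kernel averages evaluated at such maximizers. The first lemma is a version of the expansion of Bhattacharya and Ghosh (1978).

**Lemma S1.** *For every $D\ge1$, a regular statistic equals $\Pi(\xi)+O_L(n^{-(D+1)/2})$. Here $\xi$ is a vector of centered kernel averages at $\theta_0$, and $\Pi$ is a polynomial of degree $D$ whose nonconstant coefficients are bounded smooth functions of the expected averages. The same $\Pi$ serves if one stratum is deleted or its draws are replaced by copies of one draw, provided $\xi$ keeps its original centering.*

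*Proof.* Rosenthal's inequality gives $\xi=O_L(n^{-1/2})$. It also shows that averages of the suprema in C1, and of their powers, are bounded outside a negligible event.

Replace the replicate score at $\theta_0+v$ by its Taylor polynomial of degree $D$ in $v$. The coefficients are their expectations plus coordinates of $\xi$. By C2 and the implicit function theorem, this polynomial has a smooth root $v(\xi)$ with $v(0)=0$. The neighborhood and derivative bounds are uniform, since the expectations range over a compact set.

Outside a negligible event, the true score at $\theta_0+v(\xi)$ is $O(\|\xi\|^{D+1})$, and the Hessian is at most $-cI/2$ on a fixed ball about $\theta_0$. By concavity, the maximizer is unique and lies within $O(\|\xi\|^{D+1})$ of $\theta_0+v(\xi)$. Taylor expansion of $v$, of the kernels and of the outer function gives $\Pi$. Modifying one stratum changes each average by $O_L(n^{-1})$, so the same argument applies. ∎

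Write $\Xi=\sqrt n\,\xi$, and let $\mathcal Z$ be centered Gaussian with the same covariance, which may be singular.

**Lemma S2.** *Let $G$ and its derivatives have polynomial growth. If $G$ is even, then $EG(\Xi)=EG(\mathcal Z)+O(n^{-1})$. If $G$ is odd, then*
$$
EG(\Xi)=\tfrac16\langle\operatorname{cum}_3(\Xi),E\nabla^3G(\mathcal Z)\rangle+O(n^{-3/2}).
$$

*Proof.* Take $\mathcal Z$ independent of $\Xi$, and put $\Xi_s=\sqrt s\,\Xi+\sqrt{1-s}\,\mathcal Z$. Apply the cumulant form of Taylor's formula (Barbour 1986) to the summand of each stratum. The remainder is $O(n^{-5/2})$ per stratum, and the second cumulants cancel against the Gaussian part. Therefore
$$
\frac d{ds}EG(\Xi_s)=\sum_{a=3}^4\frac{s^{a/2-1}}{2(a-1)!}\langle\operatorname{cum}_a(\Xi),E\nabla^aG(\Xi_s)\rangle+O(n^{-3/2}),
$$
where $\operatorname{cum}_a(\Xi)=O(n^{1-a/2})$. For odd $G$, this gives $EG(\Xi_s)=O(n^{-1/2})$ uniformly in $s$. For even $G$, apply that bound to $\nabla^3G$ to get $EG(\Xi_s)=EG(\mathcal Z)+O(n^{-1})$. Finally, for odd $G$, apply these two bounds to $\nabla^4G$ and $\nabla^3G$ and integrate over $s$. ∎

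**Lemma S3.** *Let $V/\sqrt n$ and $\hat\eta$ be regular, with expansions*
$$
V=V_1(\Xi)+n^{-1/2}V_2(\Xi)+\cdots,\qquad \hat\eta=\eta+n^{-1/2}\eta_1(\Xi)+\cdots.
$$
*Let $F(v,\eta)$ and its derivatives have polynomial growth. If $F$ is even in $v$, then $EF(V,\hat\eta)=EF(V_1(\mathcal Z),\eta)+O(n^{-1})$, also after deletion of a stratum. If $F$ is odd in $v$, then*
$$
\sqrt n\,EF(V,\hat\eta)=E\{F_vV_2(\mathcal Z)+F_\eta\eta_1(\mathcal Z)\}
+\frac{\sqrt n}6\langle\operatorname{cum}_3\{V_1(\Xi)\},EF_{vvv}\rangle+O(n^{-1}),\tag{S.2}
$$
*with derivatives evaluated at $(V_1(\mathcal Z),\eta)$. Deleting stratum $h$ subtracts $E(F_v)V_1(\mu_h)$ from the right side, where $\mu_h$ is the mean of its kernel vector.*

*Proof.* Lemma S1 gives
$$
F(V,\hat\eta)=F_0(\Xi)+n^{-1/2}F_1(\Xi)+n^{-1}F_2(\Xi)+O_L(n^{-3/2}).
$$
The functions $F_0$ and $F_2$ have the parity of $F$, while $F_1=F_vV_2+F_\eta\eta_1$ has the opposite parity. Apply Lemma S2 to each term.

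After deletion, $\Xi$ becomes $\Xi^\circ-n^{-1/2}\mu_h$, where $\Xi^\circ$ is the centered sum over the other strata. Re-expansion in $\Xi^\circ$ preserves the parities and subtracts $F_vV_1(\mu_h)$ from $F_1$. The second and third cumulants change by only $O(n^{-1})$ and $O(n^{-3/2})$. ∎

We record two consequences under $H_0$. For both $U$ and $T_{[1]}$, the terms $V_1,V_2$ involve only kernels of degree one, and $V_1(\mu_h)=u_h$.

First, $\hat\Lambda$ involves kernels of degree two. By Gaussian integration by parts, the expectations in (S.2) are polynomials in covariances of degree at most three, multiplied by Gaussian means of derivatives of $F$. Those means are smooth in $\Lambda$, because the linear term of $U$ has variance $\Sigma+\Gamma\ge cI$. Thus, for odd $F$,
$$
\sqrt n\,EF(U,\hat\Lambda)=\mathcal A_3+O(n^{-1}),\qquad
\sqrt n\,EF(U_{-h},\hat\Lambda_{-h})=\mathcal A_3+u_h\mathcal A_2+O(n^{-1}).\tag{S.3}
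$$

Second, let $w_h=[d;e]$. The conditional mean of $\hat w_h$ given the other strata is, up to a negligible error, a smooth function of $\hat\theta_{-h}$ and of kernel averages of degree $e$. Its derivatives at the true values have the form $[d;e]$. Apply Lemma S3 with $F$ equal to this function, and then to $v$ times this function. In the second case $F_{vvv}=0$, so
$$
E\hat w_h=w_h+O(n^{-1}),\qquad
\sqrt n\,E(\hat w_h\otimes T_{-h})=-w_h\otimes u_h+[d;e+1]+O(n^{-1}).\tag{S.4}
$$
The second identity supplies a factor $u_h$ without using another draw from stratum $h$.

## S4. PROOF OF LEMMA 2

Assume $H_0$ and $m\ge3$. Put $g=g_j/M_k$ and $Q=Eg(U,\hat\Lambda)$. Only a fixed number of derivatives of $g$ are used, and they are bounded by one for large $n$.

**Lemma S4.** *There are vectors $\omega_h=[m-1;r]$ such that*
$$
E\tilde T=n^{1/2-r}\Big\{\frac1n\sum_h\omega_h+\frac1n\mathcal A_m+O(n^{-2})\Big\},\qquad
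E\hat\omega_h=\omega_h+\frac1n[m;m]+O(n^{-2}).
$$

*Proof.* Apply Lemma S1 to $T_{[j]}/\sqrt n$ with $D=2r+3$. The polynomial $\Pi$ does not depend on $j$, has no constant term, and has coefficients $\mathcal A_1$. For $a\ge2$, the cumulant of order $a$ of its argument is
$$
(nj)^{1-a}\,\bar\kappa_a,\qquad \bar\kappa_a=\frac1n\sum_hm_h^a\operatorname{cum}_a(Y_{h1}).
$$
Expressing moments through cumulants gives
$$
ET_{[j]}=\sqrt n\Big\{\sum_{e=1}^{r+1}(nj)^{-e}\beta_e+O(n^{-r-2})\Big\}.
$$
Here $\beta_e$ is a sum of terms $\mathcal A_1\bar\kappa_{a_1}\cdots\bar\kappa_{a_s}$ with $a_i\ge2$ and $\sum_i(a_i-1)=e$. In particular, $\beta_{r+1}=\mathcal A_m$.

The finite difference identities give $\sum_jc_j=1$ and $\sum_jc_jj^{-e}=0$ for $1\le e<r$. So only $\beta_r$ and $\beta_{r+1}$ remain in $E\tilde T$. In each term of $(\sum_jc_jj^{-r})\beta_r$, write $\bar\kappa_{a_1}$ as its average over $h$. This defines $\omega_h$. Since $a_1\le r+1$ and $a_i\le r$ for $i\ge2$, we have $\omega_h=[m-1;r]$.

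For the second assertion, expand the conditional mean of $\hat\omega_h$ given the other strata to degree three. The cubic terms and the remainder contribute $O(n^{-2})$. Through the deletion of stratum $h$, the linear terms contribute $n^{-1}$ times moments of that stratum of degree at most $a_1+1$ or $a_1+a_i$, with $i\ge2$.

The quadratic terms contribute $n^{-1}$ times average covariances of two kernels. The estimate is linear in each factor $\bar\kappa_{a_i}$, so these covariances have degree at most $2$, $a_i+1$, or $a_i+a_{i'}$ with $i\ne i'$. All these degrees are at most $r+2=m$. ∎

The estimate $\hat\omega_h$ uses draw $m-1$ of stratum $h$, which also enters $g(U,\hat\Lambda)$. To restore independence, let $G_h$ be $g(U,\hat\Lambda)$ recomputed after replacing the last $b_h$ draws of stratum $h$ by copies of draw $m$. For a symmetric matrix $S$, define
$$
D_h[S]=\frac1{m_h}\nabla_\Sigma g[S]+\frac r{b_hm_h}\nabla_\Gamma g[S]-\frac12\Big(1-\frac1{b_h}\Big)\nabla_x^2g[S].
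$$
Let $D_{-h}$ be this array evaluated at $(U_{-h},\hat\Lambda_{-h})$. It is odd in its first argument, so (S.3) gives
$$
\sqrt n\,ED_{-h}=\mathcal A_3+u_h\mathcal A_2+O(n^{-1}).\tag{S.5}
$$

**Lemma S5.** *We have*
$$
Q-EG_h=-n^{-1}(ED_{-h})[u_hu_h^T]+n^{-3/2}\{[1;3]+u_h[b_h-1;2]\}+O(n^{-5/2}).
$$

*Proof.* In this proof, $\Xi$ is computed with stratum $h$ deleted, and $\Xi'$ denotes its coordinates that are linear in the $Y$'s. The symbols $x$ and $Y$ refer to the last $b_h$ draws of stratum $h$, either the actual draws or the copies. Let $\bar x$ and $s^2$ be the sample mean and covariance of the $x$'s, and put $\lambda=(s^2/m_h,\ rs^2/(b_hm_h),\ 0)$.

Restoring the stratum adds $n^{-1/2}$ times its kernel vector to $\Xi$. By Lemma S1,
$$
\begin{aligned}
U-U_{-h}&=n^{-1/2}\bar x+n^{-1}A_1+n^{-3/2}(A_2+A_3)+n^{-2}A_4+O_L(n^{-5/2}),\\
\hat\Lambda-\hat\Lambda_{-h}&=n^{-1}(\lambda+B_1)+n^{-3/2}(B_2+B_3)+n^{-2}B_4+O_L(n^{-5/2}).
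\end{aligned}
$$
The terms are polynomials with the following structure.

- $A_1$ is bilinear in $(Y,\Xi')$. The terms $A_2,B_1,B_2$ are linear in $Y$, and $B_1$ is free of $\Xi$.
- $A_3$ is a sum of quadratic forms, each in a single draw. No product of two different draws occurs, because each replicate in $U$ uses one draw per stratum.
- $B_3$ is trilinear in $(x,Y,\Xi')$. It arises from estimating $\theta_0$ and $\mathcal J$ in one of the two factors of $s^2$.
- $A_1,A_4,B_2,B_3$ are odd in $\Xi$, and the other terms are even.

Expand $g$ about $(U_{-h},\hat\Lambda_{-h})$ with remainder $O_L(n^{-5/2})$. Each term is a monomial in the data of stratum $h$, multiplied by an independent factor from the other strata. In a term of order $n^{-a/2}$, this factor is even in $(U_{-h},\Xi)$ if $a$ is odd, and odd if $a$ is even.

Terms linear in $Y$ have the same mean for the actual draws and for the copies, so they cancel in $Q-EG_h$. Terms of order $n^{-2}$ have mean $O(n^{-5/2})$ by Lemma S3.

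The remaining terms of order $n^{-1}$ are $\frac12\nabla_x^2g[\bar x\bar x^T]+\nabla_\Lambda g[\lambda]$. Their contribution to $Q-EG_h$ is exactly
$$
n^{-1}(ED_{-h})[E(x_{h1}x_{h1}^T)-u_hu_h^T].
$$
By (S.5), the part containing $E(x_{h1}x_{h1}^T)$ is $n^{-3/2}\{[1;3]+u_h[1;2]\}+O(n^{-5/2})$.

At order $n^{-3/2}$, the remaining monomials are quadratics in a single draw, products $x_{hi}Y_{hi'}$, and cubics in the $x$'s. Their factors are derivatives of $g$, possibly multiplied by a coordinate of $\Xi'$. By Lemma S3, these factors have means $\mathcal A_2+O(n^{-1})$. A monomial in one draw contributes $[1;2]$. In every other monomial, some draw enters only through a single factor $x_{hi}$, so the contribution is $u_h[b_h-1;2]$. ∎

We now construct the correction. The statistics $\hat\omega_h$ and $G_h$ use disjoint draws and are independent. Also $(m-1)+(b_h-1)=m_h$. Lemmas S4–S5 and (S.3) therefore give, with $w_h=\omega_h\otimes u_h=[m;r]$,
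$$
\sqrt n\,\omega_h^TQ=\sqrt n\,E(\hat\omega_h^TG_h)-n^{-1/2}\langle w_h\otimes u_h,ED_{-h}\rangle
+n^{-1}\{[m_h;m]+u_h[m_h;m-1]\}+O(n^{-2}).\tag{S.6}
$$

Outside stratum $h$, the pair $(\hat w_h,T_{-h})$ uses only the first $r$ draws, so it is independent of $D_{-h}$. By (S.4) and (S.5),
$$
E\langle\hat w_h\otimes T_{-h},D_{-h}\rangle=-n^{-1/2}\langle w_h\otimes u_h,ED_{-h}\rangle
+n^{-1}\{[m;m]+u_h[m;m-1]\}+O(n^{-2}).\tag{S.7}
$$

Substitute (S.7) into (S.6), average over $h$, and use Lemma S4. The term $\mathcal A_m$ in that lemma is absorbed by writing $\mathcal A_m=n^{-1}\sum_hm_h\mathcal A_m$. We obtain expressions $w_h'=[m_h;m-1]$ and $w_h''=[m_h;m]$ such that
$$
E(\tilde T)^TQ=n^{-r-1}\sum_h\Big\{\sqrt n\,E(\hat\omega_h^TG_h)+E\langle\hat w_h\otimes T_{-h},D_{-h}\rangle
+\frac{u_h^Tw_h'+w_h''}n\Big\}+O(n^{-r-2}).\tag{S.8}
$$
The forms of $\omega_h,w_h,w_h',w_h''$ are determined by the finite expansions above. They depend on the population only through the indicated moments and averages, so their estimates are statistics. Define
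$$
K_j=M_kn^{-r-1}\sum_h\Big\{\sqrt n\,\hat\omega_h^TG_h+\langle\hat w_h\otimes T_{-h},D_{-h}\rangle
-n^{-1/2}T_{-h}^T\hat w_h'+n^{-1}\hat w_h'''\Big\},\tag{S.9}
$$
where $w_h'''$ is chosen as follows. By (S.4),
$$
-n^{-1/2}E(T_{-h}^T\hat w_h')=n^{-1}(u_h^Tw_h'+v_h)+O(n^{-2})
$$
for a known $v_h=[m_h;m]$. Take $w_h'''=w_h''-v_h$, so that $E\hat w_h'''=w_h''-v_h+O(n^{-1})$ by (S.4). Comparing (S.9) with (S.8) proves Lemma 2, since $r+2=m$. ∎

## S5. PROOF OF THEOREM 1

Suppose first that $\|\tau\|\le2n^{1/8}$. We claim that
$$
\varphi_j=k^{-1}+f_j(T,\Lambda)+O_L(kM_kn^{-3/8}).\tag{S.10}
$$
For $m=2$, this follows from $\hat\Lambda-\Lambda=O_L(n^{-1/2})$. Let $m\ge3$. By (S.9), $K_j=O_L(kM_kn^{-1/2})$.

Let $\bar x_h$ and $s_h^2$ be the sample mean and covariance of all $m_h$ vectors $x_{hi}$, and put $x=\tau+n^{-1/2}\sum_h\bar x_h$. The permuted sample has the same distribution as the original one. Lemma S1 thus gives, up to $O_L(n^{-1/2})$,
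$$
T=x,\qquad \tilde T=x+\sum_hV_h,\qquad U=x+\sum_hV_h'.
$$
Here $\sqrt nV_h$ is a combination of the first $r$ permuted vectors $x_{hi}-\bar x_h$, with coefficients summing to one, and $\sqrt nV_h'$ is the mean of the others.

Given the sample, the pairs $(V_h,V_h')$ are independent and centered. The formulas for sampling without replacement give
$$
\operatorname{cov}_*(V_h,V_h')=-\frac{s_h^2}{nm_h},\qquad
\operatorname{var}_*(V_h')=\frac{rs_h^2}{nb_hm_h}.
$$
Denote their sums by $-\Sigma^\circ$ and $\Gamma^\circ$, and put $\Lambda^\circ=(\Sigma^\circ,\Gamma^\circ,\Omega)$. Both $\hat\Lambda$ and $\Lambda^\circ$ equal $\Lambda+O_L(n^{-1/2})$. Within the error in (S.10), we may therefore replace $E_*\{\tilde T^Tg_j(U,\hat\Lambda)\}$ by
$$
E_*\Big\{\Big(x+\sum_hV_h\Big)^Tg_j\Big(x+\sum_hV_h',\Lambda^\circ\Big)\Big\}.
$$
Replace the pairs one at a time by Gaussian pairs with the same covariance. By third-order Taylor expansion, the total change is at most
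$$
CM_k\Big\{1+\|x\|+\Big(n^{-1}\sum_{h,i}\|x_{hi}\|^2\Big)^{1/2}\Big\}\,n^{-3/2}\sum_{h,i}\|x_{hi}\|^3=O_L(M_kn^{-3/8}).
$$
By (1), the Gaussian expectation is $f_j(x,\Lambda^\circ)$. This proves (S.10). Since $k^{-1}+f_j\ge1/(2k^2)$ and $k^4M_k\le\log n$ for large $n$, the event that some $\varphi_j$ is negative is negligible.

*Part (a).* We may assume $\|\tau\|\le1$. Then $\|T\|>n^{1/8}$ is also negligible, so the left side of (3) is at most $\sum_j|E\varphi_j-k^{-1}|+O(n^{-m})$.

Suppose that $\tau=0$. For $m\ge3$, the independence of $\tilde T$ and $(U,\hat\Lambda)$, together with Lemma 2, gives $E\varphi_j=k^{-1}+O(kM_kn^{-m})$. For $m=2$, the even case of Lemma S3 and $Ef_j(Z,\Lambda)=0$ give $E\varphi_j=k^{-1}+O(M_kn^{-1})$.

For general $\tau$, replacing $\theta_2^{(0)}$ by $\theta_{02}$ shifts $T$ and all its replicates by $-\tau$, outside a negligible event, and changes nothing else. This changes $E\varphi_j$ by $O\{kM_k(\|\tau\|+n^{-m})\}$. Summing over $j$ proves (3).

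*Part (b).* For large $n$, $\chi(\Lambda)=1$. If $\|\tau\|\le2n^{1/8}$, then (S.10) and the first paragraph of Section S2 give
$$
\sum_j|\varphi_j-\psi_j(T,\Lambda)|\le C/k+o_p(1).
$$
The interval selected in Step 5 can thus be coupled to equal the one containing $\mathsf p(T+k^{-3}\zeta,\Lambda)$, with probability tending to one. The function $\mathsf p$ is uniformly continuous in its first argument and vanishes at infinity. Hence $\tilde p-\mathsf p(T,\Lambda)\to0$ in probability, including on the event $\|T\|>n^{1/8}$. If $\|\tau\|>2n^{1/8}$, that event has probability tending to one, and the same conclusion holds.

Finally, $\hat p-\mathsf p(T,\Lambda)\to0$ in probability. Along subsequences with bounded $\tau$, this follows from the quadratic expansion of $W$. When $\|\tau\|\to\infty$, concavity and the Hessian bound in the proof of Lemma S1 give $W\to\infty$ in probability, so both terms tend to zero. ∎

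## S6. PROOF OF THEOREM 2

Here $n=mH$. In the families below, the distribution of a draw is affine in its stratum mean $\nu_h$. The rejection probability $P$ of any test is therefore a polynomial of total degree at most $m$ in each $\nu_h$. Averaging the test over permutations of the strata preserves efficiency and does not increase $\varepsilon_n$, so we assume that $P$ is symmetric.

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)>1$. Put $\beta(t)=\Phi(t-z)+\Phi(-t-z)$. Then
$$
\beta''(0)=2z\Phi'(z),\qquad \beta^{(4)}(0)=2(z^3-3z)\Phi'(z).
$$

We parametrize the stratum means by $\nu_h=v_h-\bar v+s/\sqrt H$, with the $v_h$ in a small cube about zero. The chain rule gives
$$
\partial_{\nu_h}=\partial_{v_h}+H^{-1/2}\partial_s.\tag{S.11}
$$

Every derivative of $P$ in $s$ is bounded uniformly in $H$, in the $v_h$, and in $\|s\|\le1$. Indeed, a bounded complex change in $s$ multiplies the likelihood by a product of $O(H)$ independent factors, each with second absolute moment $1+O(H^{-1})$. Thus $P$ stays bounded, and Cauchy's inequality applies. The same argument covers the parameter $\sqrt H\mu$ introduced below. In particular, uniform convergence of local power functions implies convergence of their derivatives.

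Let $\rho_0$ be the uniform density on the cube, and let $\eta$ be a smooth density supported in its interior. Put
$$
\rho_a=\rho_0+\sum_{1\le|\gamma|\le m+2}a_\gamma(-\partial)^\gamma\eta.
$$
Give $a$ a smooth density with compact support so close to zero that $\rho_a$ is a density. Let $\mathbb E$ denote expectation when, given $a$, the $v_h$ are independent, $v_1$ and $v_2$ have density $\eta$, and the others have density $\rho_a$.

**Lemma S6.** *For smooth symmetric $\Psi(v_1,\dots,v_H)$ and $1\le|\gamma|,|\gamma'|\le m+2$,*
$$
|\mathbb E\,\partial_{v_1}^\gamma\Psi|\le CH^{-1}\sup|\Psi|,\qquad
|\mathbb E\,\partial_{v_1}^\gamma\partial_{v_2}^{\gamma'}\Psi|\le CH^{-2}\sup|\Psi|.
$$

*Proof.* Integration by parts and symmetry give
$$
\begin{aligned}
(H-1)\,\mathbb E(\partial_{v_1}^\gamma\Psi\mid a)&=\partial_{a_\gamma}\int\Psi\,\eta(v_2)\prod_{h\ne2}\rho_a(v_h)\,dv,\\
H(H-1)\,\mathbb E(\partial_{v_1}^\gamma\partial_{v_2}^{\gamma'}\Psi\mid a)&=\partial_{a_\gamma}\partial_{a_{\gamma'}}\int\Psi\prod_h\rho_a(v_h)\,dv.
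\end{aligned}\tag{S.12}
$$
Average over $a$ and move the derivatives onto its density. ∎

**The case $m\ge3$.** A draw is a pair $(X,Y)$ of independent variables. The vector $X\in\mathbb R^m$ has coordinates indexed by $2,\dots,m+1$. It takes values at the vertices of a simplex containing zero in its interior, and has mean $\nu_h$ near zero. The variable $Y=\pm1$ has a mean $\mu$ near zero that is common to all strata. Let
$$
f(\nu)=c_0\sum_{j=2}^{m+1}\nu_j^{\,j},\qquad
\Upsilon(\nu,\mu)=\tfrac12(\|\nu\|^2+\mu^2)-\chi_0(\nu,\mu)\,\mu f(\nu),
$$
where $\chi_0$ is smooth, compactly supported, and equal to one near zero. For small $c_0>0$, the Hessian of $\Upsilon$ lies between $I/2$ and $2I$. With $\Upsilon^*$ its Legendre transform, take
$$
l(\theta;X,Y)=\theta_1^TX+\theta_2Y-\Upsilon^*(\theta).
$$
Conditions C1–C2 hold, and $\theta_0=\nabla\Upsilon(\bar\nu,\mu)$. The hypothesis $\theta_{02}=0$ is $\mu=f(\bar\nu)$. At $\bar\nu=0$ and $\mu=t/\sqrt n$, an efficient test has power tending uniformly to $\beta(t)$ for $|t|\le1$.

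Suppose that $\varepsilon_n=O(H^{-m-\delta})$ along a subsequence, and let $e(\nu)=P(f(\bar\nu);\nu_1,\dots,\nu_H)-\alpha$. As a function of $s$ on the unit ball, $e$ is bounded by $\varepsilon_n$ and has bounded derivatives of every order. By the Landau–Kolmogorov interpolation inequality, each fixed derivative in $s$ is $O(\varepsilon_n^{1-\kappa})$ for every $\kappa>0$, and hence is $o(H^{-m})$.

Expand a derivative of order at least two in $\nu_h$ by (S.11). A term containing $\partial_{v_h}$ gains a factor $H^{-1}$ from Lemma S6. The term without $\partial_{v_h}$ already carries such a factor. Thus, at $s=0$ and for $2\le|\gamma|,|\gamma'|\le m+2$,
$$
\mathbb E\,\partial_{\nu_1}^\gamma e=o(H^{-m-1}),\qquad
\mathbb E\,\partial_{\nu_1}^\gamma\partial_{\nu_2}^{\gamma'}e=o(H^{-m-2}).\tag{S.13}
$$

Let $y=(y_2,\dots,y_m,0)$, and let $\iota$ be the last coordinate vector. At $s=0$, define the polynomial
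$$
R(t,y,y')=H^{-1}\,\mathbb E\{P(t;\nu_1+Hy,\ \nu_2+Hy'\iota,\ \nu_3,\dots,\nu_H)-\alpha\},\qquad y'\in\mathbb R.
$$
It has degree at most $m$ in $y$ and at most $m$ in $y'$. Division by $t-f(y)$ gives polynomials $S$ and $R_0$ with
$$
R(t,y,0)=\{t-f(y)\}S(t,y)+R_0(y).
$$
Let $d_j$ be the coefficient of $y_j^{\,j}$ in $S(0,y)$, for $2\le j\le m$. We compute the limit of $d_2$ in two ways.

First, $R_0(y)=H^{-1}\mathbb E\,e(\nu_1+Hy,\nu_2,\dots,\nu_H)$. By (S.13), its coefficients of degrees $m+1$ and $m+2$ tend to zero. Since $R(0,y,0)$ has degree at most $m$, the same holds for $f(y)S(0,y)$. The coefficient of $y_i^{\,i}y_j^{\,j}$ in this product is $c_0(d_i+d_j)$ if $i\ne j$, and $c_0d_j$ if $i=j$. Therefore
$$
d_i+d_j\to0\qquad\text{whenever }2\le i,j\le m\text{ and }i+j\in\{m+1,m+2\}.
$$
Comparing the pairs $(j,m+1-j)$ and $(j+1,m+1-j)$ gives $d_{j+1}-d_j\to0$ for $2\le j<m$. Together with $d_2+d_{m-1}\to0$, this yields $d_2\to0$.

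Second, consider
$$
R\{f(y)+c_0y'^{\,m+1},y,y'\}=H^{-1}\mathbb E\,e(\nu_1+Hy,\ \nu_2+Hy'\iota,\ \nu_3,\dots,\nu_H).
$$
By (S.13), its coefficient of $y_2^2y'^{\,m+1}$ tends to zero. Since $R$ has degree at most $m$ in $y'$, the coefficient of $y'^{\,m+1}$ is $c_0R_t(f(y),y,0)=c_0S(f(y),y)$. It follows that $d_2+c_0S_t(0,0)\to0$. Efficiency, however, gives
$$
2S_t(0,0)=R_{tt}(0,0,0)\to m\beta''(0)>0.
$$
This contradicts $d_2\to0$, and proves the assertion for $m\ge3$.

**The case $m=2$.** Let a draw be $X=\pm1$ with mean $\nu_h$, and take $l(\theta;X)=\theta X-\theta^2/2$ and $H_0:\bar\nu=0$. Write $\partial=\partial_{v_1}$. By (S.11), $(\partial+H^{-1/2}\partial_s)^3P=0$. Apply $\partial-3H^{-1/2}\partial_s$, set $s=0$, and average to obtain
$$
H^2\,\mathbb E\,\partial^4P=6H\,\mathbb E\,\partial^2P_{ss}+8H^{1/2}\,\mathbb E\,\partial P_{sss}+3\,\mathbb EP_{ssss}.\tag{S.14}
$$
By Lemma S6, the left side is $O(H\varepsilon_n)$, and the middle term on the right is $O(H^{-1/2})$.

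Given $a$, the local power converges in probability to $\beta\{s/\sigma(a)\}$, where $\sigma^2(a)=\{1-\operatorname{var}(\rho_a)\}/2$. Note that $\partial\sigma^2/\partial a_2=-1$. Hence $\mathbb EP_{ssss}\to\beta^{(4)}(0)\mathbb E\sigma^{-4}$. By (S.12) and integration by parts in $a_2$,
$$
H\,\mathbb E\,\partial^2P_{ss}\to\mathbb E\,\partial_{a_2}\{\beta''(0)\sigma^{-2}\}=\beta''(0)\,\mathbb E\sigma^{-4}.
$$
The right side of (S.14) therefore tends to $6z(z^2-1)\Phi'(z)\,\mathbb E\sigma^{-4}>0$. Thus $\liminf H\varepsilon_n>0$. ∎
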